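# Worst-Case Spurious Shift in Preference Optimization: Structure, Stress Tests, and Certification via Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference models are usually tested for spurious reliance by reversing a correlation seen in training. We ask whether this shift is the worst one for pairwise accuracy, and whether any test can certify accuracy under every dependence between causal and spurious features. For log-linear policies with fixed feature marginals, reversal certifies nothing: a model can rank every pair correctly before and after reversal, yet misrank almost every pair under another dependence. For spurious scores of bounded range, the worst shift reverses the correlation separately within blocks of similar quality. Our main result is a distribution-free certificate. Let $T$ be the probability that the model separates a tie more widely than a random pair of neutral style. Then no dependence lets spurious features flip more than a fraction $(3T)^{2/3}$ of comparisons, and this curve is optimal at every point. It follows that removing the correlation is a valid stress test, and we prove that no fixed test achieves a better exponent. The optimal exponent becomes $1$ for log-concave causal scores and $1/2$ for nonlinear rewards that are monotone in utility.

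## 1 Introduction

Direct Preference Optimization (DPO) fits an implicit reward to comparisons between responses (Rafailov et al., 2023). That reward can depend on length, tone, and other features unrelated to utility. Moya et al. (2026a) analyze this dependence for log-linear policies and reduce it by training on *ties*, pairs of equal utility that differ in spurious features. Tie training shrinks the spurious weights but generally leaves them nonzero. One therefore needs to know how much harm the remainder can do.

Current evaluations rely on two shifts. *Suppression* removes the correlation between spurious features and utility, and *adversarial reversal* changes its sign. Reversal is the worse of the two for the expected margin. Accuracy does not always follow this order. In Table 1 of Moya et al. (2026a), ordinary DPO scores 74.00% under suppression and 64.20% under reversal. After tie training, the scores are 82.85% and 86.70%, so the adversarial test has become the easier one.

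This raises a question: *which dependence between causal and spurious features is worst for a preference model, and what measurement bounds the resulting error?* Each comparison involves two responses, so the error is quadratic in their distribution. The classical bounds for unknown dependence treat linear functionals, and here they give the wrong exponent. Our contributions are:

*(i)* We show that block reversals are the worst shifts for spurious scores of bounded range (Theorem 4.1). For uniform scores we obtain the exact worst case, which can approach 100% error while global reversal causes none (Corollary 4.2).

*(ii)* We bound the worst case by a statistic of ties and determine the optimal bound exactly (Theorem 5.1). The result needs no moment, density, or local-regime assumption.

*(iii)* We show that the error under suppression controls the worst case with exponent $2/3$, and we find the best asymptotic constant (Theorem 6.1). No finite collection of fixed dependence tests improves the exponent (Theorem 6.2).

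Section 7 finds the corresponding exponents for regular causal scores and for nonlinear rewards.

## 2 Related Work

**Ties and counterfactual audits.** We take the feature decomposition, the ties, and the shift scenarios from Moya et al. (2026a). Their shift bounds concern the DPO objective in a local regime. Moya et al. (2026b) select ties to reduce the mean squared spurious margin, and evaluate accuracy under reversal. Liu et al. (2026) use margin changes and preference flips under counterfactual edits to measure shortcut sensitivity. We show what such measurements guarantee about shifts that were never tested.

**Stress tests.** Veitch et al. (2021) connect stress tests with counterfactual invariance. Suppression is the pairwise analogue of permutation importance (Breiman, 2001). For classification, Salaudeen et al. (2025) characterize when a shift makes a spurious predictor worse than an invariant one, through reversal or through added variance. Their conditions concern a given shift, whereas we bound all shifts with given marginals.

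**Unknown dependence and rank inequalities.** Makarov (1981) and Rüschendorf (1982) found sharp bounds on the distribution of a sum with given marginals. Their work already shows that monotone dependence need not be extremal for threshold events. Applied to our problem, their bound gives a square root, Equation (2) below, which is the best earlier guarantee we know. Block shuffles appear as extremizers for Kendall's $\tau$ against Spearman's $\rho$ (Schreyer et al., 2017), where the constraint is on ranks rather than on an additive perturbation. Appendix D adapts the idea of Diaconis and Graham (1977) of bounding inversions by displacements. Our main inequality is a distribution-free comparison of gaps, in the spirit of the 123 theorem of Alon and Yuster (1995).

## 3 Preliminaries

### 3.1 Scores and Recouplings

**Additive scores.** Fix a prompt. A response has causal features $\phi_c$ and spurious features $\phi_s$, of any dimensions. Up to a constant, the implicit reward of a log-linear DPO policy is
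$$
R=U+S,\qquad U=\beta\tilde\theta_c^\top\phi_c,\qquad S=\beta\tilde\theta_s^\top\phi_s,
$$
where $\tilde\theta$ is the deviation from the reference parameters. We call $U$ the *causal score* and $S$ the *spurious score*. The parameters are fixed and may come from any training procedure.

**Deployment distributions.** A *recoupling* is a law $Q$ of $(\phi_c,\phi_s)$ under which each block keeps its training marginal. It changes only which styles accompany which contents. Every coupling of $U$ and $S$ comes from a recoupling: draw each feature block from its training law, conditional on its score. A *model* can therefore be identified with the two marginal laws of $U$ and $S$.

**Assumption 3.1 (Sampling).** The two responses in a comparison are independent draws from $Q$, and $U$ has no atoms.

This assumption holds throughout. Primes and numerical subscripts denote independent copies.

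### 3.2 Flip Rate

A comparison is *flipped* when the spurious score overturns the causal order. Define
$$
\mathrm{Flip}(Q)=\Pr_Q\big[(U-U')(R-R')<0\big],\qquad F^\star=\sup_Q\mathrm{Flip}(Q).
$$
If $U$ orders responses by true utility, $\mathrm{Flip}(Q)$ is the pairwise error. Otherwise the two differ by at most the error of $U$ alone, which is the same for every recoupling.

### 3.3 Stress Tests and Ties

Let $F_{\mathrm{adv}}$ be the flip rate under *reversal*, the coupling that orders $U$ and $S$ oppositely. Let $F_{\mathrm{sup}}$ be the flip rate under *suppression*, the independent coupling.

Fix a neutral style with spurious score $s_0$. A response and its neutral rewrite form a tie with margin $S-s_0$. Two independent responses, both rewritten neutrally, have margin $U-U'$.

**Definition 3.2 (Tie confusion).** The *tie confusion* at level $s_0$ is
$$
T(s_0)=\Pr\big[\,|S_1-s_0|\ge |U_2-U_3|\,\big].
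$$

It depends only on the marginals. Write $a(t)=\Pr[|U-U'|\le t]$, a continuous function. Then $T(s_0)=\mathbb E\,a(|S-s_0|)$. Under suppression, $S-S'$ is symmetric and independent of $U-U'$, so
$$
2F_{\mathrm{sup}}=\mathbb E\,a(|S-S'|)=\mathbb E\,T(S'). \tag{1}
$$

**The classical bound.** A flip requires $|S-S'|>|U-U'|$. Hence $F^\star\le a(t)+\Pr[|S-S'|>t]$ for every $t$, which is Makarov's bound for the two gaps. Integrating against $da(t)$ gives $2F_{\mathrm{sup}}\ge\int_0^1(F^\star-x)_+\,dx$, that is,
$$
F^\star\le 2\sqrt{F_{\mathrm{sup}}}. \tag{2}
$$

## 4 The Worst Recoupling

### 4.1 Margins and Rankings Disagree

Let $F_U$ be the distribution function of $U$. For integrable scores, the expected margin in favor of the causally better response is
$$
\mathbb E|U-U'|+2\,\mathbb E_Q\big[S\,(2F_U(U)-1)\big].
$$
Reversal minimizes it by the rearrangement inequality, in agreement with Moya et al. (2026a).

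Accuracy behaves differently even for jointly Gaussian scores. Suppose $U$ and $S$ have standard deviations $1$ and $\lambda$ and correlation $\rho$. The Gaussian angle formula gives
$$
\mathrm{Flip}=\frac1\pi\operatorname{arccot}\frac{1+\lambda\rho}{\lambda\sqrt{1-\rho^2}}.
$$
At $\rho=-0.99$, this is smaller than at $\rho=0$ whenever $0<\lambda\le0.86$. Shrinking the spurious weight thus changes the order of the two tests, in the direction seen in the table quoted above.

### 4.2 Main Structural Result

A *block reversal* divides the range of $U$ into intervals. Within each interval, it makes $S$ decrease fast enough to reverse the order of $R$.

**Theorem 4.1 (Block reversals are worst).** *Fix the law of $U$ and $\lambda>0$. The supremum of the flip rate over all joint laws with $0\le S\le\lambda$ equals*
$$
\Phi(\lambda)=\sup_{\mathcal J}\sum_{J\in\mathcal J}\Pr[U\in J]^2,
$$
*where $\mathcal J$ ranges over finite families of disjoint intervals of length at most $\lambda$. Block reversals approach this supremum.*

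**Corollary 4.2 (Uniform scores).** *Let $U$ be uniform on $[0,1]$ and $S$ uniform on $[0,\lambda]$, with $0<\lambda<1$. Put $k=\lfloor1/\lambda\rfloor$. Then*
$$
F_{\mathrm{adv}}=0,\qquad F_{\mathrm{sup}}=\frac\lambda3-\frac{\lambda^2}{12},\qquad F^\star=k\lambda^2+(1-k\lambda)^2 .
$$

The proofs are in Appendix A. The corollary gives the following flip rates.

| $\lambda$ | Aligned ($S=\lambda U$) | Reversal | Suppression | Worst case |
|---|---|---|---|---|
| 0.9 | 0% | 0% | 23.25% | 82% |
| 0.5 | 0% | 0% | 14.58% | 50% |
| 0.1 | 0% | 0% | 3.25% | 10% |

**Interpretation.** Global reversal gives similar responses similar spurious scores, so it only flattens the reward. Block reversal uses the full spurious range on responses that are already close in quality. As $\lambda\uparrow1$, we have $F^\star\to1$ while $F_{\mathrm{adv}}=0$. No nontrivial upper bound on $F^\star$ can therefore follow from the reversal test.

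For general prescribed marginals, even the finite problem is hard.

**Proposition 4.3 (Hardness).** *Given $n$ distinct integer causal scores and $n$ integer spurious scores, finding a matching that maximizes the number of flips is strongly NP-hard.*

We therefore look for a certificate that does not require finding the worst shift.

## 5 Ties Certify the Worst Case

### 5.1 Main Result

**Theorem 5.1 (Optimal tie certificate).**

**(i) Certificate.** *For every model and every $s_0\in\mathbb R$,*
$$
F^\star\le\big(3\,T(s_0)\big)^{2/3}.
$$

**(ii) Optimality.** *For every $F\in(0,1]$ and $\varepsilon>0$, some model has $F^\star\ge F$ and $3T(0)\le F^{3/2}+\varepsilon$.*

*Proof sketch.* Take $s_0=0$ and sample $n$ responses with $M$ flipped pairs. Call a triple *confused* if one member's absolute spurious score is at least the causal gap between the other two. A random triple is confused with probability at most $3T(0)$.

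Suppose the response with the largest absolute spurious score belongs to $d$ flips. We show that it belongs to at least $\frac12(M+d^2/2)-n$ confused triples. Deleting it and repeating produces at least $(2M)^{3/2}/6-n^2$ confused triples. Appendix B gives the full proof.

**Interpretation.** The extremal shift places a rare, influential style on a cluster of similar responses. If the style and the cluster both have mass $m$, this flips a fraction $m^2$ of comparisons. Tie confusion requires three independent rare draws, one of the style and two from the cluster, so it has order $m^3$. The theorem shows that no arrangement across several clusters or scales improves on this.

### 5.2 Practical Considerations

**Estimation.** Measuring $T$ needs reward evaluations and a neutral rewrite, but no preference labels or deployment data. If $n$ independent trials show no confusion, then $F^\star\le(3\log(1/\delta)/n)^{2/3}$ with confidence $1-\delta$. For $n=10^4$ and $\delta=0.05$, this is below 1%.

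**Many prompts.** The map $t\mapsto t^{2/3}$ is concave. Part (i) therefore also holds for averages over prompts, even when each prompt has its own recoupling.

## 6 Suppression Is an Order-Optimal Stress Test

Equation (1) converts the certificate into a statement about suppression.

**Theorem 6.1 (Suppression controls every recoupling).**

**(i)** *Every model satisfies $F^\star\le(6F_{\mathrm{sup}})^{2/3}$.*

**(ii)** *For a universal constant $C$, every model satisfies*
$$
(F^\star)^{3/2}\le 3F_{\mathrm{sup}}+C\,F_{\mathrm{sup}}^{11/10}.
$$

**(iii)** *For every $F\in(0,1]$, there are models with $F^\star\ge F$ and $F_{\mathrm{sup}}$ arbitrarily close to $\frac13F^{3/2}-\frac1{12}F^2$. Thus the constant $3$ in (ii) is optimal.*

Suppression and reversal each prescribe the dependence between the ranks of the two scores. More generally, a *fixed test* is a law of $(V,W)$ with uniform marginals on $[0,1]$. It evaluates a model by applying the quantile functions of $U$ and $S$ to $V$ and $W$.

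**Theorem 6.2 (No fixed test has a better exponent).** *For any $b$ fixed tests and any integer $k\ge2$, some model has $F^\star\ge k^{-2}$ and flip rate at most $3b\,k^{-3}$ under each of the tests.*

Both theorems are proved in Appendix C.

**Interpretation.** A small suppression error $\varepsilon$ certifies a worst case of $(1+o(1))(3\varepsilon)^{2/3}$, improving the exponent in (2). Adding finitely many other fixed tests cannot improve the order of this guarantee.

## 7 Other Model Classes

### 7.1 Regular Causal Scores

The exponent $2/3$ comes from tight clusters of causal scores. Excluding them gives linear bounds.

**Theorem 7.1 (Linear certificates).**

**(i)** *If $U$ has density at most $p$, then $F^\star\le3p\,\mathbb E|S-S'|$. The constant $3$ is optimal.*

**(ii)** *If $U$ has a log-concave density, then $F^\star\le4T(s_0)$ for every $s_0$, and hence $F^\star\le8F_{\mathrm{sup}}$. The constant $4$ is optimal.*

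Part (i) applies directly to the tie-training loss. A tie with two independently drawn styles has margin $z=S-S'$. Under a random label, its expected DPO loss is $\log2+\log\cosh(z/2)$. If the mean tie loss is $\log2+\ell$, Jensen's inequality gives $F^\star\le6p\operatorname{arcosh}(e^{\ell})$.

### 7.2 Nonlinear Rewards

Let $V$ be the utility rank of a response, uniform on $[0,1]$. Consider a measurable reward $r(V,\phi_s)$. Define flips, recouplings, and suppression as before, with $V$ and $r$ in place of $U$ and $R$.

**Theorem 7.2 (Monotone rewards).** *If $r(\cdot,s)$ is nondecreasing for every $s$, then $F^\star\le8\sqrt{F_{\mathrm{sup}}}$. For every integer $k\ge2$, some such reward has $F^\star\ge1/k$ and $F_{\mathrm{sup}}\le2/k^2$.*

The proofs are in Appendix D. Some restriction on $r$ is necessary. For uniform $\phi_s$, take $r(v,s)=v$ off the diagonal and $r(v,v)=-v$. Then $F_{\mathrm{sup}}=0$ and $F^\star=1$.

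## 8 Discussion

**On the assumptions.** The exponent $2/3$ uses additivity and independent sampling of the two responses. It does not cover an evaluator who selects difficult pairs. Fixed marginals are less essential. If the causal and spurious marginals move by $\varepsilon_c$ and $\varepsilon_s$ in total variation, then $T$ moves by at most $2\varepsilon_c+\varepsilon_s$, and Theorem 5.1 applies to the new marginals.

**On the motivating experiment.** We ran no experiments. Section 4.1 shows that the change in order reported by Moya et al. (2026a) occurs in a simple additive model. It does not establish the cause of that change in their language model.

**What remains open.** Our optimal curve is exact for tie confusion, but only asymptotically exact for suppression. We conjecture that Theorem 6.1(iii) gives the exact curve, namely $F_{\mathrm{sup}}\ge\frac13(F^\star)^{3/2}-\frac1{12}(F^\star)^2$.

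## 9 Conclusion

Reversal minimizes the expected margin, but it can miss almost all of a preference model's vulnerability to misranking. The margins on ties bound that vulnerability under every recoupling, through the optimal inequality $F^\star\le(3T)^{2/3}$. Suppression gives a guarantee of the same order. Evaluations of tie training should therefore report one of these two quantities.

## Impact Statement

These certificates cover only the spurious features that an audit varies. They give no assurance about unidentified features.

## A Proofs for the Worst Recoupling

### A.1 A Finite Block Lemma

**Lemma A.1.** *Let $u_1<\dots<u_n$ and $r_1,\dots,r_n$ be real numbers. Call $i<j$ a flip if $r_i>r_j$, and suppose every flip has $u_j-u_i\le\lambda$. Then the indices can be partitioned into consecutive blocks of $u$-diameter at most $\lambda$, such that the number of pairs within blocks is at least the number of flips.*

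*Proof.* We use induction on $n$. The empty case is trivial.

**Step 1 (Split at the last reward).** Let $Z=\{n\}\cup\{i:r_i>r_n\}$, let $Y$ be its complement, and put $i_0=\min Z$. The index interval $[i_0,n]$ has $u$-diameter at most $\lambda$.

For $y\in Y$ and $z\in Z$ we have $r_y\le r_z$, so a flip between them requires $z<y$. In particular, every flip that meets $Z$ lies in $[i_0,n]$.

Apply the induction hypothesis to $Y$. If no resulting block has elements on both sides of $i_0$, keep the blocks to the left of $i_0$ and add the block $[i_0,n]$. This partition retains every pair within a block of $Y$ and contains every flip that meets $Z$, so it suffices.

**Step 2 (Count around a straddling block).** Otherwise, write the straddling block as $I_1\cup I_3$, with $I_1$ to the left of $i_0$ and $I_3$ to its right. Set
$$
I_2=\{z\in Z:z<\max I_3\},\qquad I_4=\{i:i>\max I_3\},\qquad n_t=|I_t|.
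$$
Then $I_2\cup I_3\cup I_4=[i_0,n]$. Let $P$ count the pairs that lie within an earlier block of $Y$ or within a single $I_t$.

By Step 1, no flip joins $I_3$ to $I_4\cap Z$. Adding the flips that meet $Z$ to the inductive bound for $Y$, the total number of flips is at most
$$
P+n_1n_3+n_2n_3+n_2n_4 .
$$

**Step 3 (Choose a partition).** Keep the earlier blocks. There are two admissible ways to finish.

- Use $I_1\cup I_2\cup I_3$ and $I_4$. The first block has the same endpoints as $I_1\cup I_3$. This gives $P+n_1n_3+n_2n_3+n_1n_2$ pairs, which suffices if $n_1\ge n_4$.
- Use $I_1$ and $I_2\cup I_3\cup I_4$. This gives $P+n_3n_4+n_2n_3+n_2n_4$ pairs, which suffices if $n_4\ge n_1$. ∎

### A.2 Proof of Theorem 4.1 and Corollary 4.2

**Upper bound.** Sample $n$ responses. Let $M$ be their number of flips, $\nu$ the law of $U$, and $\nu_n$ its empirical law. Since $0\le S\le\lambda$, Lemma A.1 applies. The convex hulls of its blocks form an admissible family $\mathcal J$, so
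$$
\frac{2M}{n^2}\le\sum_{J\in\mathcal J}\nu_n(J)^2\le\Phi(\lambda)+2\sup_{J\text{ interval}}|\nu_n(J)-\nu(J)|.
$$
The left side converges to the flip rate by the law of large numbers for U-statistics. The last term vanishes by the Glivenko–Cantelli theorem.

**Lower bound.** Since $U$ has no atoms, it suffices to consider intervals with lengths in $(0,\lambda)$. On each interval $J$, set
$$
S=\lambda\,\frac{\sup J-U}{|J|},
$$
and set $S=0$ elsewhere. The reward is strictly decreasing on each $J$. The flip rate is therefore at least $\sum_J\nu(J)^2$, which proves Theorem 4.1.

**Uniform scores.** Lengths in $[0,\lambda]$ with sum at most $1$ have sum of squares at most $k\lambda^2+(1-k\lambda)^2$, by convexity. This bounds $F^\star$ from above.

For the lower bound, partition $[0,1]$ into $k$ intervals of length $\lambda-\varepsilon$ and one remainder. For small $\varepsilon$, the remainder is shorter than $\lambda$. The construction above makes $S$ uniform on $[0,\lambda]$ within each interval, so it is a valid recoupling. Let $\varepsilon\downarrow0$.

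Under reversal, $R=\lambda+(1-\lambda)U$ is increasing, so $F_{\mathrm{adv}}=0$. Finally, $a(t)=2t-t^2$ on $[0,1]$, $\mathbb E|S-S'|=\lambda/3$, and $\mathbb E(S-S')^2=\lambda^2/6$. Equation (1) gives $F_{\mathrm{sup}}$. ∎

### A.3 Proof of Proposition 4.3

Numerical Matching with Target Sums is strongly NP-complete (Garey and Johnson, 1979, problem SP17). Its input consists of positive integers $x_i,y_i,t_i$ for $i\le k$. It asks whether the $x$'s and $y$'s can be paired so that the pair sums are the $t_i$. We may assume $\sum x_i+\sum y_i=\sum t_i$.

Let $B$ be one more than the largest input number. For each $i$, create the causal scores $10Bi$ and $10Bi+2(B+t_i)-1$, and the spurious scores $2(B+x_i)$ and $-2y_i$.

The spurious range is less than $6B$, so causal scores with different indices $i$ cannot flip. Two spurious scores of the same type differ by less than $2B$ and cannot cause a flip either. Thus pair $i$ flips exactly when its lower member receives some $2(B+x)$, its upper member receives some $-2y$, and $x+y\ge t_i$. Because the totals agree, $k$ flips are possible exactly when the matching instance is solvable. ∎

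## B Full Proof of the Tie Certificate (Theorem 5.1)

### B.1 Counting Confused Triples

Consider $n$ points $(u_i,s_i)$ with distinct $u_i$, and put $r_i=u_i+s_i$. A pair with $u_j<u_k$ is a flip when $u_k-u_j<s_j-s_k$.

A member $i$ of a triple $\{i,j,k\}$ is a *witness* if $|s_i|\ge|u_j-u_k|$. For $D\ge0$, call a triple *$D$-confused* if it has a witness and can be labeled $\{v,j,k\}$ so that
$$
|s_v|>D,\qquad |u_j-u_k|\le2|s_v|.
$$
The witness need not be $v$. Theorem 5.1 uses only $D=0$, and Theorem 6.1 uses general $D$.

**Lemma B.1.** *Let $M$ be the number of flips, and let $M_D$ be the number of flips among points with $|s_i|\le D$. Put $f(x)=(2x)^{3/2}/6$. There are at least $f(M)-f(M_D)-n^2$ triples that are $D$-confused.*

*Proof.* Choose $v$ with $h=|s_v|$ maximal. If $h\le D$, there is nothing to prove. Otherwise, translate the $u_i$ and, if necessary, negate both coordinates of all points. These operations preserve flips and $D$-confused triples, so we may assume $u_v=0$ and $s_v=h$.

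A point with $u_k<0$ has $r_k<h$ and does not flip with $v$. The points that do flip with $v$ therefore form the set
$$
N=\{k:u_k>0,\ r_k<h\}.
$$
Put $d=|N|$. Each $k\in N$ has $0<u_k<2h$.

Call a pair of points other than $v$ *short* if its causal gap is at most $h$, and *long* otherwise. Let:

- $A$ count the short pairs, of which $A_{\mathrm{in}}$ lie in $N$ and $A_{\mathrm{out}}$ are disjoint from $N$;
- $X$ count the long pairs that lie in $N$ or are flips meeting $N$;
- $Y$ count the long flips disjoint from $N$.

**Step 1 (The point $v$ lies in at least $A+X$ triples that are $D$-confused).** Every pair counted by $A$ or $X$ has gap at most $2h$. It remains to find a witness in its triple with $v$. For a short pair, $v$ is a witness.

Take a pair counted by $X$, with $u_j<u_k$. We claim that $k\in N$. The only case to check is a flip with $j\in N$, and there $u_k>u_j>0$ and $r_k<r_j<h$.

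If $u_j>0$, then $u_j<u_k-h<-s_k$, so $k$ is a witness. If $u_j<0$, the pair does not lie in $N$ and must be a flip. Hence
$$
|u_j|+|u_k|<s_j-s_k\le|s_j|+|s_k|.
$$
Either $|s_j|>|u_k|$ or $|s_k|>|u_j|$, so again there is a witness.

**Step 2 (Bound the remaining long flips).** We show that $Y\le A_{\mathrm{out}}+n/2$. Let $H$ be the graph of the flips counted by $Y$, with isolated vertices omitted. An edge with $u_j<u_k$ satisfies
$$
h<u_k-u_j<s_j-s_k\le2h,
$$
which forces $s_j>0>s_k$. The neighbors of any vertex therefore lie on one side of it, at distances in $(h,2h)$. Any two of them form a short pair.

For a vertex $x$ of $H$, let $w(x)$ count the vertices of $H$ within causal distance $h$ of $x$, including $x$. For every edge $xy$, we have just shown $w(x)\ge\deg y$. Double counting gives
$$
n+2A_{\mathrm{out}}\ge\sum_xw(x)
=\sum_{xy\in H}\Big(\frac{w(x)}{\deg x}+\frac{w(y)}{\deg y}\Big)
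\ge\sum_{xy\in H}\Big(\frac{\deg y}{\deg x}+\frac{\deg x}{\deg y}\Big)\ge2Y.
$$

**Step 3 (Combine).** By the definitions,
$$
M-d\le A+X+Y,\qquad \binom d2\le A_{\mathrm{in}}+X.
$$
Add these inequalities and use Step 2 together with $A_{\mathrm{in}}+A_{\mathrm{out}}\le A$. This yields $M-d+\binom d2\le2(A+X)+n/2$. Since $d\le n$,
$$
A+X\ge\frac12\Big(M+\frac{d^2}2\Big)-n\ge d\sqrt{M/2}-n\ge f(M)-f(M-d)-n.
$$
The second inequality is AM–GM. The third holds because $f$ is convex and $f'(M)=\sqrt{M/2}$.

**Step 4 (Delete and repeat).** Delete $v$, which leaves $M-d$ flips. Repeat until every remaining point has $|s_i|\le D$. Triples counted at different stages are distinct, since each contains the point deleted at its stage and no point deleted earlier. There are at most $n$ stages, and the bounds from Step 3 telescope. ∎

### B.2 Proof of Part (i)

Subtracting $s_0$ from $S$ does not change any flip, so assume $s_0=0$. Fix a recoupling $Q$. Let $p_D$ be the probability that three independent responses are $D$-confused. Let $F_D$ be the probability that two responses flip and both have $|S|\le D$.

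Apply Lemma B.1 to $n$ independent responses and divide by $n^3/6$. The law of large numbers for U-statistics gives
$$
\mathrm{Flip}(Q)^{3/2}\le p_D+F_D^{3/2}. \tag{3}
$$
At $D=0$ we have $F_0=0$. Each member of a triple is a witness with probability $T(0)$, so $p_0\le3T(0)$. Taking the supremum over $Q$ completes the proof. ∎

### B.3 Proof of Part (ii)

Put $m=\sqrt F$. For $V$ uniform on $[0,1]$ and $L>0$, set
$$
U=e^{LV},\qquad S=-2e^{LV}\,\mathbf 1\{V\le m\}. \tag{4}
$$
On $\{V\le m\}$ we have $R=-U$, so $F^\star\ge m^2=F$.

As $L\to\infty$, we have $L^{-1}\log|U_2-U_3|\to\max(V_2,V_3)$ almost surely. Bounded convergence gives
$$
T(0)\to\Pr\big[\max(V_2,V_3)<V_1\le m\big]=m^3/3=F^{3/2}/3.\qquad∎
$$

## C Proofs for Stress Tests

### C.1 Proof of Theorem 6.1

**Part (i).** Average the inequality $(F^\star)^{3/2}\le3T(s_0)$ over $s_0=S'$ and use (1).

**Part (ii).** Put $q=2F_{\mathrm{sup}}$ and $\eta=q^{1/10}$. By part (i), we may assume $0<\eta\le1/4$.

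**Step 1 (Choose a center).** Let $K$ be the closed interval between the $\eta$- and $(1-\eta)$-quantiles of $S$, and let $D$ be its length. Then $\Pr[S\in K]\ge1-2\eta$ and $\Pr[|S-S'|\ge D]\ge\eta^2$. Equation (1) gives
$$
a(D)\le q/\eta^2=q^{4/5}.
$$
Define $T_D(s_0)=\mathbb E[a(|S-s_0|)\mathbf 1\{|S-s_0|>D\}]$. If $s_0\in K$, the indicator forces $S\notin K$. By symmetry,
$$
\mathbb E\big[T_D(S')\mathbf 1\{S'\in K\}\big]\le\mathbb E\big[a(|S-S'|)\mathbf 1\{S\notin K,\ S'\in K\}\big]\le q/2.
$$
Some $s_0\in K$ therefore satisfies
$$
T_D:=T_D(s_0)\le\frac{q}{2(1-2\eta)}\le q.
$$
Translate $S$ so that $s_0=0$, and fix a recoupling $Q$.

**Step 2 (Separate large and small witnesses).** A triple has a witness with $|S|>D$ with probability at most $3T_D$. In any other $D$-confused triple $\{v,j,k\}$, a witness differs from $v$. Call it $k$. Then $|U_v-U_j|\le|S_k|\le D$. Consequently $p_D\le3T_D+6e$, where
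$$
e=\Pr\big[|S_1|>D,\ |U_1-U_2|\le D,\ |U_2-U_3|\le2|S_1|\big].
$$

**Step 3 (Bound the small witnesses).** For an integer $l\ge1$, any interval of length $lt$ has $U$-probability at most $\sqrt{l\,a(t)}$. To see this, split it into $l$ equal pieces and apply Cauchy–Schwarz.

Put $w(u)=\Pr[|U-u|\le D]$. Then $w\le\sqrt{2a(D)}$ and $\mathbb Ew(U)=a(D)$. Integrate over $U_3$, then over $U_2$, and apply Cauchy–Schwarz:
$$
e\le2\,\mathbb E\Big[w(U_1)\sqrt{a(|S_1|)}\,\mathbf 1\{|S_1|>D\}\Big]\le2^{5/4}a(D)^{3/4}T_D^{1/2}\le2^{5/4}q^{11/10}.
$$

**Step 4 (Combine).** The 123 theorem (Alon and Yuster, 1995) gives $a(2t)\le3a(t)$ for any i.i.d. real $U,U'$ and $t\ge0$. Hence $F_D\le a(2D)\le3q^{4/5}$. Substitution in (3) yields
$$
\mathrm{Flip}(Q)^{3/2}\le\frac{3q}{2(1-2\eta)}+O(q^{11/10})=3F_{\mathrm{sup}}+O\big(F_{\mathrm{sup}}^{11/10}\big),
$$
with universal constants.

**Part (iii).** Use the model (4). By (1), $2F_{\mathrm{sup}}=\Pr[|S_1-S_2|\ge|U_3-U_4|]$. As $L\to\infty$, the indicator of this event converges almost surely to the indicator that at least one of $V_1,V_2$ lies in $(\max(V_3,V_4),m]$. Split according to whether one or both of $V_1,V_2$ are at most $m$:
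$$
2F_{\mathrm{sup}}\to2(1-m)\int_0^mv^2\,dv+\int_0^m2v^3\,dv=\frac23m^3-\frac16m^4.\qquad∎
$$

### C.2 Proof of Theorem 6.2

Put $m=1/k$ and divide $[0,1)$ into $k$ equal intervals. For each test, the probabilities $\Pr[V\in J,\ W\le m]$ sum to $m$ over these intervals. Thus some $J=[v_0,v_0+m)$ has this probability at most $bm^2$ under every test.

Let $g_L$ be continuous, with slope $1$ on $J$ and slope $L$ elsewhere. Define a model by the quantile functions
$$
U=g_L(V),\qquad S=-2(m-W)_+ .
$$
The coupling $W=(m+v_0-V)\bmod1$ gives $S=-2(V-v_0)$ on $J$. It flips every pair in $J$, so $F^\star\ge m^2$.

Now consider one of the tests. A flip requires $|U-U'|<2m$ and $\min(W,W')<m$. Flips with $V,V'\in J$ therefore have probability at most $2bm^3$. For almost every other pair $(V,V')$, the gap $|g_L(V)-g_L(V')|$ tends to infinity with $L$. For large $L$, these pairs contribute at most $m^3$, uniformly over the tests. ∎

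## D Proofs for Other Model Classes

### D.1 Proof of Theorem 7.1

Let $\kappa(t)=\sup_x\Pr[x\le U\le x+t]$. Fix $s_0\in\mathbb R$ and $\gamma\in(0,1)$. A flip with $U<U'$ satisfies
$$
0<U'-U<(S-s_0)_++(s_0-S')_+ .
$$
Hence $U'-U$ is less than $(S-s_0)_+/\gamma$ or less than $(s_0-S')_+/(1-\gamma)$. Condition on the first response in the former case and on the second in the latter. This gives
$$
F^\star\le2\,\mathbb E\,\kappa\Big(\frac{(S-s_0)_+}{\gamma}\Big)+2\,\mathbb E\,\kappa\Big(\frac{(s_0-S)_+}{1-\gamma}\Big). \tag{5}
$$

**Part (i).** We may assume that $S$ is integrable. Let $G$ be its quantile function and take $s_0=G(1-\gamma)$. Since $\kappa(t)\le pt$, inequality (5) gives
$$
\gamma(1-\gamma)F^\star\le2p\iint_{0<x<1-\gamma<y<1}\big(G(y)-G(x)\big)\,dx\,dy.
$$
Integrating over $\gamma$,
$$
\frac{F^\star}6\le2p\iint_{0<x<y<1}(y-x)\big(G(y)-G(x)\big)\,dx\,dy
=2p\int_0^1\big(y-\tfrac12\big)G(y)\,dy=\frac p2\,\mathbb E|S-S'|.
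$$
Corollary 4.2 gives equality at $\lambda=1/2$.

**Part (ii).** For $t>0$, let $g(x)=\Pr[x\le U\le x+2t]$. Convolutions of log-concave functions are log-concave (Prékopa, 1973). Thus $g$ is log-concave. So is the symmetric density of $U-U'$, which makes $a$ concave on $[0,\infty)$.

Integrating $g((x+x_0)/2)^2\ge g(x)g(x_0)$ over $x$ gives $2\int g^2\ge g(x_0)\int g$. Moreover,
$$
\int g=2t,\qquad \int g^2=\mathbb E(2t-|U-U'|)_+=\int_0^{2t}a(x)\,dx\le2t\,a(t).
$$
Taking the supremum over $x_0$ gives $\kappa(2t)\le2a(t)$. Inequality (5) at $\gamma=1/2$ now yields
$$
F^\star\le2\,\mathbb E\,\kappa(2|S-s_0|)\le4T(s_0),
$$
and (1) gives $F^\star\le8F_{\mathrm{sup}}$.

For optimality, let $U$ be standard exponential and $S=(1+\varepsilon)(\varepsilon-U)\mathbf 1\{U\le2\varepsilon\}$. Then $F^\star\ge(1-e^{-2\varepsilon})^2$. Since $a(t)=1-e^{-t}\le t$, we have $T(0)\le\mathbb E|S|\le(1+\varepsilon)\varepsilon^2$. The ratio of these bounds tends to $4$ as $\varepsilon\downarrow0$. ∎

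### D.2 Proof of Theorem 7.2

**Upper bound.** For styles $s,s'$, define
$$
g(s,s')=\sup\{v'-v:\ v<v',\ r(v,s)>r(v',s')\},\qquad\sup\varnothing=0.
$$
By monotonicity, rational $v,v'$ suffice, so $g$ is measurable. If $(v,v')$ flips for these styles, then so does every $(x,y)$ with $v\le x<y\le v'$. The flipped region therefore has area at least $g(s,s')^2/2$. It follows that $F_{\mathrm{sup}}\ge\mathbb E\,g(\phi_s,\phi_s')^2$.

Fix a third style $c$, and let $\bar v$ be the midpoint of a flipped pair. Either $r(v,s)>r(\bar v,c)$ or $r(\bar v,c)>r(v',s')$. Hence $v'-v\le2g(s,c)$ or $v'-v\le2g(c,s')$. Conditioning as in (5),
$$
F^\star\le4\,\mathbb E\,g(\phi_s,c)+4\,\mathbb E\,g(c,\phi_s').
$$
Average over $c$ drawn from the spurious marginal and apply Cauchy–Schwarz. This gives $F^\star\le8\sqrt{F_{\mathrm{sup}}}$.

**Lower bound.** Let $\phi_s$ be uniform on $[0,1)$, and divide this interval into $k$ equal blocks. If $v$ and $s$ lie in different blocks, put $r(v,s)=v$. If $v=(j+x)/k$ and $s=(j+y)/k$ for an integer $j$ and $x,y\in[0,1)$, put
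$$
r(v,s)=\frac1k\Big(j+\frac{2+x-2y}3\Big).
$$
Set $r(1,s)=1$. The reward stays in the block of $v$ and increases with $v$.

The coupling $\phi_s=V$ reverses every block, so $F^\star\ge1/k$. Under independence, a flip requires both ranks to share a block and at least one style to lie in that block. This has probability at most $2/k^2$. ∎
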